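\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\mathbb{E}_T}
\newcommand{\dd}{\mathrm{d}}

\title{Elementary Asymptotics for Characteristic Function Estimators of ICA Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starck (2025) estimates Independent Component Analysis (ICA) systems by minimizing a quadratic form in empirical characteristic functions, possibly computed from regression residuals. His proof of consistency and asymptotic normality relies on a uniform law of large numbers and a functional central limit theorem. I give a proof that cites neither. Consistency holds because independence is preserved by weak limits. Normality reduces to one pointwise inequality and the central limit theorem for bounded i.i.d.\ vectors. The argument dispenses with the assumption that keeps the mixing matrix away from singularity, and it needs only first moments of the sources. It also shows that the original statement requires a convergence rate for the first stage: $o_p(T^{-1/4})$ suffices, whereas $O_p(T^{-1/4})$ does not.
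\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA; \citealp{comon}) recovers independent shocks from observed linear mixtures. It is a standard tool in signal processing and a common way to identify Structural Vector Autoregressions (SVAR). \medskip

The model is $\eta_t=\Theta_0\varepsilon_t$, where the $n$ sensors $\eta_t$ are mixtures of $n$ independent sources $\varepsilon_t$, and the matrix $\Theta_0$ is to be estimated. In an SVAR the sensors are regression errors, so only the residuals $\hat\eta_t$ are available. \medskip

\citet{ek03} estimate $\Theta_0$ by making the empirical characteristic function factorize as nearly as possible, and \citet{cb05} prove $\sqrt T$-consistency of that method. Building on \citet{cf00}, \citet{starck} allows for weights that link different frequencies and for estimated sensors. His main theorem gives the normal limit of the resulting estimator. Its proof uses a uniform law of large numbers on a compact set of matrices, weak convergence of the empirical characteristic process \citep{fm77,csorgo}, and a separate expansion in the first-stage parameter. I know of no other proof. \citet{mdms} obtain a normal limit for a different estimator, based on distance covariance, assuming more than four moments. \medskip

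I replace these three ingredients with two observations. First, the function fitted by the estimator is itself the characteristic function of a mixture of independent variables. Those mixtures converge in distribution to $\eta_t$, and consistency follows with no moments and no compactness assumption. Second, at the true parameter, the estimating function is a sample mean of bounded i.i.d.\ terms plus an explicit remainder. The residuals are handled in the same inequality, because to first order they only translate the distribution, and translations preserve independence. \medskip

One hypothesis of the original theorem has to be corrected. It asks only that the first-stage estimator be consistent, and in that form the theorem is false (Proposition \ref{p:rate}). I prove it for $\sqrt T$-consistent first stages and, given second moments of the regressors and of the integration measure, for all rates $o_p(T^{-1/4})$. \medskip

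Several ideas are borrowed. I keep Starck's expansion of the first-order condition, a standard reduction in minimum distance estimation \citep{pollard,millar}. He also noticed that the first-stage effect cancels. Translation invariance of characteristic function statistics for ICA is used by \citet{hmn}. Normalizing the rows of the unmixing matrix is a common device \citep{cb05}, and \citet{sy12} pass from a fitted distribution to the unmixing matrix in their study of log-concave likelihood. My use of Helly's theorem follows the textbook proof of L\'evy's continuity theorem; see \citet{sbsm} for general results of this type.

\section{Estimation of ICA systems}

\subsection{Identification of $\Theta_0$}

Throughout, $n\ge2$, $\Theta_0$ is invertible, and the vectors $\varepsilon_t$ are i.i.d.\ with independent, non-constant entries, at most one of which is normal. I write $\eta$ for a generic copy of $\eta_t$. Like \citet{starck}, I take as given the following classical consequence of the Darmois--Skitovich theorem.

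\begin{theorem}[Identification; \citealp{comon,ek04}]\label{t:id}
If $U$ is invertible and $U\eta$ has independent entries, then $U\Theta_0$ has exactly one nonzero entry in each row and column.
\end{theorem}

Call two invertible matrices equivalent if they differ only by the scale and order of their columns. The parametrization $\theta\mapsto\Theta(\theta)$, with $\theta\in\mathbb R^{n(n-1)}$, assigns distinct equivalence classes to distinct parameters. It is a smooth chart for these classes near $\Theta_0=\Theta(\theta_0)$. Starck's ordered polar coordinates are an example. The parameter space may be any set of such $\theta$ that contains $\theta_0$.

\subsection{Estimators based on characteristic functions}

Frequencies $s$ and $r$ are $1\times n$ row vectors, $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\ET[x_t]=T^{-1}\sum_{t=1}^Tx_t$. Let $\varphi(s)=\E[e^{is\eta}]$ and $\hat\varphi(s)=\ET[e^{is\hat\eta_t}]$.

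\subsubsection{The estimator}

Let $P_j(\theta)$ be the product of the $j$-th column of $\Theta(\theta)$ and the $j$-th row of $\Theta(\theta)^{-1}$, and write $P_j=P_j(\theta_0)$. The definition and the independence of the sources give
\begin{equation}\label{e:fact}
\sum_{j=1}^nP_j=I,\qquad \varphi(s)=\prod_{j=1}^n\varphi(sP_j).
\end{equation}
Departures from this factorization are measured by
\[
q(s,\theta)=\varphi(s)-\prod_{j=1}^n\varphi(sP_j(\theta)),\qquad
q_T(s,\theta)=\hat\varphi(s)-\prod_{j=1}^n\hat\varphi(sP_j(\theta)).
\]
The argument $s$ is dropped when these are viewed as functions. \medskip

Identify a complex number with the column of its real and imaginary parts. For a probability measure $\pi$ and a real $2\times2$ kernel $W$, put
\[
\|f\|=\int|f(s)|\,\pi(\dd s),\qquad
\langle f,g\rangle=\iint f(s)'W(s,r)g(r)\,\pi(\dd s)\,\pi(\dd r).
\]
Define $\langle f,g\rangle_T$ in the same way from a possibly random kernel $W_T$. The estimator $\hat\theta$ is a measurable minimizer of
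\[
Q_T(\theta)=\langle q_T(\theta),q_T(\theta)\rangle_T .
\]

\subsubsection{Asymptotics}

\begin{assumption}[Weights]\label{a:w}
The measure $\pi$ has a positive density. The kernels are symmetric, $W_T(s,r)'=W_T(r,s)$, and $\sup_{s,r}|W_T-W|\to^p0$. The limit $W$ is bounded and positive definite: $\langle f,f\rangle>0$ for every nonzero $f\in L^2(\pi)$.
\end{assumption}

Measures without a density are covered in Remark \ref{r:pi}.

\begin{theorem}[Consistency]\label{t:c}
If Assumption \ref{a:w} holds and $\ET|\hat\eta_t-\eta_t|\to^p0$, then $\hat\theta\to^p\theta_0$.
\end{theorem}

For the limit distribution, the residuals must come from a regression whose error is independent of the regressors.

\begin{assumption}[First stage]\label{a:f}
The residuals satisfy $\hat\eta_t-\eta_t=w_t'(\hat\beta-\beta)$, and one of the following holds.
\begin{itemize}
\item[(a)] $\hat\beta-\beta=O_p(T^{-1/2})$ and $\int|s|\,\pi(\dd s)<\infty$. The process $(w_t,\eta_t)$ is stationary and ergodic, and $w_t$ is integrable and independent of $\eta_t$.
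\item[(b)] $\hat\beta-\beta=o_p(T^{-1/4})$ and $\int|s|^2\pi(\dd s)<\infty$. The error $\eta_t$ is independent of $(w_1,\dots,w_t,\eta_1,\dots,\eta_{t-1})$, and $\sup_t\E|w_t|^2<\infty$.
\end{itemize}
\end{assumption}

Observed sensors correspond to $w_t=0$. With a Gaussian $\pi$, least squares in a stationary VAR with finite variance satisfies both (a) and (b). \medskip

Let $G(s)=\partial q(s,\theta_0)/\partial\theta'$, a real matrix with two rows. Define
\[
\Lambda f(s)=f(s)-\sum_{j=1}^nf(sP_j)\prod_{k\ne j}\varphi(sP_k),\qquad
z_t(s)=e^{is\eta_t}-\varphi(s),\qquad \Psi_t=\Lambda z_t .
\]
The operator $\Lambda$ is the linearization of the factorization condition. The kernel $K(r,s)=\E[\Psi_t(r)\Psi_t(s)']$ is the asymptotic covariance of the real and imaginary parts of $\sqrt T\,q_T(\theta_0)$.

\begin{theorem}[Asymptotic Normality]\label{t:n}
Let Assumptions \ref{a:w} and \ref{a:f} hold, and let $\E|\varepsilon_t|<\infty$. Suppose that $\theta_0$ is interior and that $B=\langle G,G\rangle^{-1}$ exists. Then
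\[
\sqrt T(\hat\theta-\theta_0)=-B\,\frac1{\sqrt T}\sum_{t=1}^T\langle G,\Psi_t\rangle+o_p(1)\ \to^d\ N(0,BVB'),
\]
where
\begin{equation}\label{e:V}
V=\iint A(r)K(r,s)A(s)'\,\pi(\dd r)\,\pi(\dd s),\qquad A(r)=\int G(s)'W(s,r)\,\pi(\dd s).
\end{equation}
\end{theorem}

These are Theorems 2.2 and 2.3 of \citet{starck}, with the following differences.
\begin{itemize}
\item \emph{Hypotheses removed.} Second moments of the sources are not needed. Neither is $\epsilon$-invertibility, the lower bound on the angles between columns of $\Theta$. For $n\ge3$ that condition would not in any case keep $P_j(\theta)$ bounded, since well-separated columns can be nearly coplanar.
\item \emph{Hypotheses made explicit.} The original argument uses an interior $\theta_0$, the inverse $B$, a law of large numbers involving $w_t$, and integrals of derivatives of order $|s|$. Appendix \ref{s:B} shows that $B$ exists automatically when $\pi$ has second moments, and that it can be undefined when $\pi$ has no first moment.
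\item \emph{Corrections.} A rate for $\hat\beta$ is imposed, as it must be. Also, the product of kernels in the original formula for $V$ has to be read as a composition of integral operators, which gives \eqref{e:V}.
\end{itemize}
The regularized estimator in Section 3 of that paper has weights outside the scope of both theorems, and I do not treat it.

\begin{thebibliography}{99}
\small
\bibitem[Carrasco and Florens(2000)]{cf00} Carrasco, M., and J.-P. Florens. 2000. ``Generalization of GMM to a continuum of moment conditions.'' \emph{Econometric Theory}, 16: 797--834.
\bibitem[Chen and Bickel(2005)]{cb05} Chen, A., and P. J. Bickel. 2005. ``Consistent independent component analysis and prewhitening.'' \emph{IEEE Transactions on Signal Processing}, 53: 3625--3632.
\bibitem[Comon(1994)]{comon} Comon, P. 1994. ``Independent component analysis, a new concept?'' \emph{Signal Processing}, 36: 287--314.
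\bibitem[Cs\"org\H{o}(1981)]{csorgo} Cs\"org\H{o}, S. 1981. ``Limit behaviour of the empirical characteristic function.'' \emph{Annals of Probability}, 9: 130--144.
\bibitem[Eriksson and Koivunen(2003)]{ek03} Eriksson, J., and V. Koivunen. 2003. ``Characteristic-function-based independent component analysis.'' \emph{Signal Processing}, 83: 2195--2208.
\bibitem[Eriksson and Koivunen(2004)]{ek04} Eriksson, J., and V. Koivunen. 2004. ``Identifiability, separability, and uniqueness of linear ICA models.'' \emph{IEEE Signal Processing Letters}, 11: 601--604.
\bibitem[Feuerverger and Mureika(1977)]{fm77} Feuerverger, A., and R. A. Mureika. 1977. ``The empirical characteristic function and its applications.'' \emph{Annals of Statistics}, 5: 88--97.
\bibitem[Hallin et al.(2024)]{hmn} Hallin, M., S. G. Meintanis, and K. Nordhausen. 2024. ``Consistent distribution free affine invariant tests for the validity of independent component models.'' arXiv:2404.07632.
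\bibitem[Martinoli et al.(2026)]{mdms} Martinoli, M., D. Di Francesco, A. Moneta, and R. Seri. 2026. ``Distance covariance for ICA-based identification: Asymptotic theory and estimation.'' arXiv:2612.18562.
\bibitem[Millar(1984)]{millar} Millar, P. W. 1984. ``A general approach to the optimality of minimum distance estimators.'' \emph{Transactions of the American Mathematical Society}, 286: 377--418.
\bibitem[Pollard(1980)]{pollard} Pollard, D. 1980. ``The minimum distance method of testing.'' \emph{Metrika}, 27: 43--70.
\bibitem[Samworth and Yuan(2012)]{sy12} Samworth, R. J., and M. Yuan. 2012. ``Independent component analysis via nonparametric maximum likelihood estimation.'' \emph{Annals of Statistics}, 40: 2973--3002.
\bibitem[Simon-Gabriel et al.(2020)]{sbsm} Simon-Gabriel, C.-J., A. Barp, B. Sch\"olkopf, and L. Mackey. 2020. ``Metrizing weak convergence with maximum mean discrepancies.'' arXiv:2006.09268.
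\bibitem[Starck(2025)]{starck} Starck, V. 2025. ``Estimation of independent component analysis systems.'' arXiv:2511.04273.
\end{thebibliography}

\appendix
\section{Appendix: proofs}

I repeatedly use the bound $|\langle f,g\rangle|\le\sup|W|\,\|f\|\,\|g\|$ and its analogues for $W_T$ and $W_T-W$. \medskip

Convergence in probability can be checked along almost surely convergent subsequences. In the proof of consistency, and in Step 1 of the proof of normality, I therefore fix a sample path on which $\ET|\hat\eta_t-\eta_t|\to0$ and $\sup|W_T-W|\to0$. Let $X_T$ be a uniform draw from $\hat\eta_1,\dots,\hat\eta_T$, so that $\hat\varphi$ is its characteristic function. On almost every path,
\begin{equation}\label{e:X}
X_T\to^d\eta,\qquad\text{and}\qquad \E|X_T|\to\E|\eta|\ \text{ if }\E|\eta|<\infty .
\end{equation}
Indeed, the strong law gives this for a draw from $\eta_1,\dots,\eta_T$, and passing to $\hat\eta_t$ changes the average of any Lipschitz function by $o(1)$.

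\subsection{Theorem \ref{t:c} (Consistency)}

\begin{proof}
Let $\hat\Theta=\Theta(\hat\theta)$. Take a vector $\xi_T$ with independent entries and the same marginals as $\hat\Theta^{-1}X_T$. Then $Y_T=\hat\Theta\xi_T$ has characteristic function $\psi_T(s)=\prod_j\hat\varphi(sP_j(\hat\theta))$, so $q_T(\hat\theta)=\hat\varphi-\psi_T$. By \eqref{e:X}, \eqref{e:fact} and bounded convergence, $\|\hat\varphi-\varphi\|\to0$ and $Q_T(\theta_0)\to0$. Hence
\begin{equation}\label{e:fit}
0\le\langle\psi_T-\varphi,\psi_T-\varphi\rangle=Q_T(\hat\theta)+o(1)\le Q_T(\theta_0)+o(1)\to0 .
\end{equation}

This forces $Y_T\to^d\eta$. To see why, use Helly's theorem to extract a vague limit of the laws of $Y_T$, and let $\psi$ be its Fourier transform. For Lebesgue integrable $m$, we have $\int m\psi_T\,\dd s\to\int m\psi\,\dd s$ along the subsequence, because the Fourier transform of $m$ is continuous and vanishes at infinity. Put $f=\psi-\varphi$. Since $\pi$ has a density and $W$ is bounded, $\langle f,f\rangle=\lim\langle f,\psi_T-\varphi\rangle$. This limit is zero by \eqref{e:fit} and Cauchy--Schwarz. As $f$ is continuous, $f=0$, so every vague limit is the law of $\eta$. \medskip

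Now let $U_T$ be $\hat\Theta^{-1}$ with its rows scaled to unit length, and let $U$ be any limit point of $U_T$. Each $U_TY_T$ has independent entries, and hence so does the weak limit $U\eta$. Recall that a sum of independent variables is constant only if every term is. No entry of $U\eta=U\Theta_0\varepsilon$ is therefore constant. For the same reason, these entries satisfy no nontrivial linear relation, so $U$ is invertible. By Theorem \ref{t:id}, $U^{-1}$ is equivalent to $\Theta_0$. Since $U_T^{-1}$ is equivalent to $\hat\Theta$ and $U$ was an arbitrary limit point, $\hat\theta\to\theta_0$.
\end{proof}

\begin{remark}\label{r:pi}
Both theorems extend to measures $\pi$ without a density if one adopts the premises of Starck's proof: a compact parameter space on which $\Theta(\theta)$ is continuous and invertible, and on which $\langle q(\theta),q(\theta)\rangle$ vanishes only at $\theta_0$. If $\hat\theta\to\theta^*$ along a subsequence, then $\varphi-\psi_T\to q(\theta^*)$ pointwise by \eqref{e:X}, so \eqref{e:fit} gives $\theta^*=\theta_0$. The next proof makes no other use of the density.
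\end{remark}

\subsection{Theorem \ref{t:n} (Asymptotic Normality)}

\begin{proof}
Write $b=\hat\beta-\beta$ and $\delta_t=w_t'b$. Since $\ET|\delta_t|\le|b|\,\ET|w_t|\to^p0$, the preceding proof applies. \medskip

\emph{Step 1: reduction to $\theta_0$.} By \eqref{e:X}, the $X_T$ are uniformly integrable. Thus $\nabla\hat\varphi(s)=i\,\E[X_Te^{isX_T}]$ is bounded in $(s,T)$, and $(\hat\varphi,\nabla\hat\varphi)(s_T)\to(\varphi,\nabla\varphi)(s)$ whenever $s_T\to s$. By the chain rule, $G_T(s,\theta)=\partial q_T(s,\theta)/\partial\theta'$ is bounded by a constant times $|s|$ near $\theta_0$, and it tends to $G(s)$ along any $\theta_T\to\theta_0$. By dominated convergence, both
\[
\hat G=G_T(\hat\theta)\qquad\text{and}\qquad \bar G=\int_0^1G_T\big(\theta_0+\tau(\hat\theta-\theta_0)\big)\,\dd\tau
\]
tend to $G$ in $\|\cdot\|$. For large $T$, the first-order condition reads
\[
0=\langle\hat G,q_T(\hat\theta)\rangle_T=\langle\hat G,q_T(\theta_0)\rangle_T+\langle\hat G,\bar G\rangle_T\,(\hat\theta-\theta_0).
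\]
Solving for $\hat\theta-\theta_0$, and returning to convergence in probability, gives
\begin{equation}\label{e:red}
\hat\theta-\theta_0=-B\langle G,q_T(\theta_0)\rangle+o_p(\|q_T(\theta_0)\|).
\end{equation}

\emph{Step 2: a pointwise inequality.} Let $\Delta=\hat\varphi-\varphi$. For $x_j,y_j$ in the unit disc, telescoping twice gives
\[
\Big|\prod_jx_j-\prod_jy_j-\sum_j(x_j-y_j)\prod_{k\ne j}y_k\Big|\le\sum_{j<k}|x_j-y_j||x_k-y_k|.
\]
With $x_j=\hat\varphi(sP_j)$ and $y_j=\varphi(sP_j)$, this yields
\begin{equation}\label{e:prod}
|q_T(s,\theta_0)-\Lambda\Delta(s)|\le\frac{n-1}2\sum_{j=1}^n|\Delta(sP_j)|^2 .
\end{equation}
Next, write
\[
\Delta(s)=\ET[z_t(s)]+\ET[e^{is\eta_t}(e^{is\delta_t}-1)]=\ET[z_t(s)]+i\varphi(s)\,s\,\ET[\delta_t]+\gamma_T(s),
\]
where $\gamma_T(s)=is\,\ET[z_t(s)w_t']\,b+\ET[e^{is\eta_t}(e^{is\delta_t}-1-is\delta_t)]$. Let $\rho(x)=\min(2|x|,x^2)$, which bounds both $|e^{ix}-1|^2$ and $|e^{ix}-1-ix|$. Then $|\Delta|^2\le2R_T$ and $|\gamma_T|\le R_T$, with
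\[
R_T(s)=|\ET[z_t(s)]|^2+|s|\,|b|\,|\ET[z_t(s)w_t]|+\ET[\rho(|s|\,|b|\,|w_t|)].
\]
The term $i\varphi(s)\,s\,\ET[\delta_t]$ is the first-order effect of a translation, and $\Lambda$ removes it. Indeed, by \eqref{e:fact}, $\Lambda$ maps $\varphi(s)\,sc$ to $\varphi(s)\,s(I-\sum_jP_j)c=0$ for every vector $c$. So $\Lambda\Delta=\ET[\Psi_t]+\Lambda\gamma_T$, and with $P_0=I$,
\begin{equation}\label{e:key}
|q_T(s,\theta_0)-\ET[\Psi_t(s)]|\le n\sum_{j=0}^nR_T(sP_j).
\end{equation}

\emph{Step 3: the remainder.} I show that $\|R_T\|=o_p(T^{-1/2})$. Only the moment condition on $\pi$ is used, so the same bound holds for each $R_T(sP_j)$. The first term of $R_T$ has expectation at most $1/T$. \medskip

In case (a), $z_t(s)w_t$ has mean zero. Hence $\E|\ET[z_t(s)w_t]|$ tends to zero by the ergodic theorem, and it is at most $2\E|w_t|$. By dominated convergence, the second term has norm $o_p(|b|)$. For the third, fix $M$ and let $y_t=M|s||w_t|$. On the event $\sqrt T|b|\le M$, the third term times $\sqrt T$ is at most $\ET[\min(2y_t,y_t^2/\sqrt T)]$. The expected norm of this bound tends to zero by dominated convergence, and the event has probability close to one when $M$ is large. \medskip

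In case (b), the $z_t(s)w_t$ are martingale differences, so $\E|\ET[z_t(s)w_t]|^2\le\sup_t\E|w_t|^2/T$. The second and third terms then have norms $O_p(|b|/\sqrt T)$ and $O_p(|b|^2)$. \medskip

\emph{Step 4: conclusion.} Since $\E|\ET[\Psi_t(s)]|\le(n+1)/\sqrt T$, inequality \eqref{e:key} and Step 3 give $\|q_T(\theta_0)\|=O_p(T^{-1/2})$. Equation \eqref{e:red} now becomes the stated linear representation. The vectors $\langle G,\Psi_t\rangle=\int A(r)\Psi_t(r)\,\pi(\dd r)$ are i.i.d., bounded and centered, with variance $V$. The Lindeberg--L\'evy theorem completes the proof.
\end{proof}

\section{Appendix: additional results}\label{s:B}

The results below concern the hypotheses of Theorem \ref{t:n}. They are not used in its proof.

\subsection{Existence of $B$}

Let $\varphi_j$ be the characteristic function of the $j$-th source, assumed integrable. Put $g_j=\varphi_j'-\varphi_j'(0)\varphi_j$, where primes denote derivatives, and $u=s\Theta_0$, so that $\varphi(s)=\prod_l\varphi_l(u_l)$. For a direction $h$, let $H=\Theta_0^{-1}\partial_\tau\Theta(\theta_0+\tau h)|_{\tau=0}$. Because $\theta$ is a chart, the map from $h$ to the off-diagonal part of $H$ is a linear bijection. With $E_j$ the $j$-th coordinate projection,
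\[
sP_j(\theta_0+\tau h)\Theta_0=uE_j+\tau\,u(HE_j-E_jH)+o(\tau).
\]
The product rule then gives
\begin{equation}\label{e:G}
G(s)h=-\sum_{j}\sum_{k\ne j}H_{kj}\,u_k\,g_j(u_j)\prod_{l\ne j}\varphi_l(u_l).
\end{equation}

\begin{proposition}\label{p:rank}
If Assumption \ref{a:w} holds, $\E|\varepsilon_t|<\infty$ and $\int|s|^2\pi(\dd s)<\infty$, then $\langle G,G\rangle$ is positive definite.
\end{proposition}

\begin{proof}
The function $Gh$ is continuous and lies in $L^2(\pi)$. It is thus enough to show that $Gh\equiv0$ implies $h=0$. Fix $j\ne k$, labeled so that source $j$ is not normal, and set all other coordinates of $u$ to zero. Since $g_l(0)=0$ for every $l$, \eqref{e:G} reduces to
\[
H_{kj}\,u_k\varphi_k(u_k)\,g_j(u_j)+H_{jk}\,u_j\varphi_j(u_j)\,g_k(u_k)=0 .
\]
If $H_{kj}\neq0$, fixing a small $u_k\ne0$ gives $\varphi_j'(x)=(\varphi_j'(0)+cx)\varphi_j(x)$ for all $x$ and some constant $c$. Source $j$ would then be normal or constant, so $H_{kj}=0$. Finally $H_{jk}=0$ as well, because $g_k\equiv0$ would make source $k$ constant.
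\end{proof}

Some moment condition on $\pi$ is needed even to define $B$. For two sources uniform on $\{-1,1\}$, one directional derivative in \eqref{e:G} is $u_2\sin u_1\cos u_2$. It is not integrable when $u_1$ and $u_2$ are independent Cauchy variables under $\pi$.

\subsection{The first-stage rate}

\begin{proposition}\label{p:rate}
Let $n=2$, let the first source be $N(0,1)$, and let the second be non-normal with finite variance. Let Assumption \ref{a:w} hold with a Gaussian $\pi$, and let $\theta_0$ be interior. Take $w_t'=\zeta_t\Theta_0(1,1)'$, where the $\zeta_t$ are i.i.d.\ $N(0,1)$ and independent of the sources. If $T^{1/4}(\hat\beta-\beta)\to^p1$, then
\[
\sqrt T(\hat\theta-\theta_0)\to^dN(h,BVB')\qquad\text{for some }h\ne0 .
\]
\end{proposition}

The least squares estimator plus $T^{-1/4}$ is such a $\hat\beta$, and it is consistent.

\begin{proof}
The matrix $B$ exists by Proposition \ref{p:rank}, and \eqref{e:red} and \eqref{e:prod} were derived without a rate. Put $v=u_1+u_2$, so that $s\delta_t=bv\zeta_t$. Then
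\[
\Delta(s)=\ET[z_t(s)]+ibv\,\ET[\zeta_te^{is\eta_t}]-\tfrac12b^2v^2\,\ET[\zeta_t^2e^{is\eta_t}]+O\big(|bv|^3\,\ET|\zeta_t|^3\big).
\]
The second and third averages have means $0$ and $\varphi(s)$, and variances at most $3/T$. Hence
\[
\sqrt T\Delta=\sqrt T\,\ET[z_t]-\tfrac12v^2\varphi+o_p(1)
\]
in $L^2$ of $\pi$ and of its images under $s\mapsto sP_j$. Moreover $\Lambda(v^2\varphi)=(v^2-u_1^2-u_2^2)\varphi=2u_1u_2\varphi$. By \eqref{e:prod},
\[
\big\|\sqrt T\,q_T(\theta_0)-\sqrt T\,\ET[\Psi_t]+u_1u_2\varphi\big\|\to^p0 .
\]
Since $g_1(x)=-x\varphi_1(x)$, formula \eqref{e:G} shows that $u_1u_2\varphi=Gh$ for the direction $h\neq0$ with $H_{21}=1$ and $H_{12}=0$. Substituting in \eqref{e:red} shifts the limit by $B\langle G,Gh\rangle=h$.
\end{proof}

\end{document}
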